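# THE MINIMAX VALUE OF PREDICTIVE RELATIVE ENTROPY LOSS

Claude

*Autonomous unpublished manuscript*

We determine how much can be gained over a base prior, such as Jeffreys' prior, at all parameter values simultaneously under posterior predictive relative entropy loss. The answer is given by a spectral constant $\lambda$ that is defined without reference to Fisher information. At each sample size $n$, and with no smoothness, compactness or invariance, proper priors achieve a normalized gain of at least $4\lambda\{1-O(n^{-1/4})\}$ throughout the parameter space. Under either of two further conditions, the constant $4\lambda$ cannot be increased, and it is also the minimum predictive information. This replaces the sufficient condition for minimaxity of Sweeting, Datta and Ghosh by an evaluation of their game. In complete regular models $\lambda$ is the bottom of the spectrum of the Fisher Laplacian, with a Neumann condition when the parameter is restricted.

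**1. Introduction.** The comparison of predictive densities by relative entropy goes back to Aitchison [1]. Sweeting, Datta and Ghosh [23] used it to select priors, through a game in which the loss is the excess of the posterior predictive regret over that of Jeffreys' prior. Their main result, Theorem 6.1 of [23], shows that a prior is asymptotically minimax and maximin if it has four properties. Its loss must admit a higher-order expansion, be asymptotically constant and be bounded above uniformly in the parameter, and the prior must be a suitable limit of proper priors. The theorem says nothing until such a prior has been found. In more than one dimension this was achieved in [23] only for the univariate normal and normal regression models.

Much is known about the asymptotic loss at a fixed parameter value. Building on expansions such as those of Hartigan [10], Komaki [15] showed that it equals $4\Delta u/u$, where $u^2$ is the ratio of the prior to Jeffreys' prior and $\Delta$ is the Laplacian of the Fisher metric. Oda and Komaki [21, 22] used positive eigenfunctions of $\Delta$ to obtain constant asymptotic gains in autoregressive and Wishart models, and Aslan [2] studied the corresponding minimax problem for the absolute risk. Elliptic operators play a similar part in Levit's theory of second-order estimation [17]. As stressed in [15], these expansions need not be uniform, so they do not imply a gain at any actual sample size.

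Exact results are available in special models. These include location and scale families [19], the normal mean problem [3, 8] and gamma models with known shapes [18]; see also [24]. Eaton [5] related admissibility in general models to the recurrence of a Markov chain. Minimax theorems for relative games appear in [9] and, for prediction on finite sample spaces, in [16], but they do not give the large sample value.

Here we evaluate the game, taking the supremum over the whole parameter space before the sample size increases. The central step is a lower bound for the predictive information in an arbitrary proper prior. It holds at every sample size, uses no expansion of the likelihood and has the sharp leading constant.

Section 2 defines the game and the constant $\lambda$, and describes the main result. Section 3 expresses the predictive information as an entropy increment and relates $\lambda$ to influence functions. In Section 4 we construct priors whose asymptotic predictive information is close to $4\lambda$, and we identify $\lambda$ in regular models. The finite sample bound is derived in Section 5. Section 6 contains the minimax theorem and four examples, and Section 7 records what remains open.

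**2. Predictive loss and the spectral constant.** Let $X_1,X_2,\ldots$ be independent with density $f(\cdot|\theta)$ relative to a $\sigma$-finite measure $\mu$. The parameter space $\Theta$ is any measurable space, and $f$ is jointly measurable. We observe $X=(X_1,\ldots,X_n)$ and predict $Y=(X_{n+1},\ldots,X_{n+m})$. Marginal and predictive densities under a prior $\pi$ are denoted by $p^\pi$, and $\Omega$ is the class of proper priors. The regret of a predictive density $q$ is
$$
d_{n,m}(\theta,q)=E^\theta\log\{p(Y|\theta)/q(Y|X)\}.
$$
We write $\pi$ in place of $q$ when $q(y|x)=p^\pi(y|x)$.

Fix a $\sigma$-finite base prior $\nu$; in [23] this is Jeffreys' prior. The following condition, which makes the loss well defined, is assumed throughout.

A. There is an $n_0\ge1$ such that $0<p^\nu(X)<\infty$ a.s. $(\theta)$ and $d_{n,m}(\theta,\nu)<\infty$ for all $\theta\in\Theta$, $n\ge n_0$ and $m\ge1$.

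We always take $n\ge n_0$. Following [23], the *predictive loss* of $q$ and the *predictive information* in $\tau\in\Omega$ are
$$
L_{n,m}(\theta,q)=d_{n,m}(\theta,q)-d_{n,m}(\theta,\nu),\qquad
\zeta_{n,m}(\tau)=\int E^\theta\log\frac{p^\tau(Y|X)}{p^\nu(Y|X)}\,d\tau(\theta).
$$
If $\zeta_{n,m}(\tau)<\infty$, then
$$
\int L_{n,m}(\theta,q)\,d\tau(\theta)\ge-\zeta_{n,m}(\tau),\tag{2.1}
$$
with equality for $q=p^\tau$. Indeed, under $\tau$, the variable $\log(p^\nu/q)$ is the sum of the integrable variable $\log(p^\nu/p^\tau)$ and the variable $\log(p^\tau/q)$, whose mean exists and is nonnegative.

The *minimax value* is
$$
V_{n,m}=\inf_q\sup_{\theta\in\Theta}L_{n,m}(\theta,q),
$$
where $q$ ranges over all predictive densities. The normalization of [23] is $c_{n,m}=2n(n+m)/m$, which satisfies
$$
\frac1{c_{n,m}}=\sum_{k=n}^{n+m-1}\frac1{2k(k+1)}.\tag{2.2}
$$
For a given sequence $(m_n)$, put $c_n=c_{n,m_n}$. As in [23], the asymptotic predictive information is $\zeta(\tau)=\liminf_n c_n\zeta_{n,m_n}(\tau)$.

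Call a statistic $T=T(X_1,\ldots,X_k)$ a *kernel* if $\int E^\theta T^2\,d\nu<\infty$. Define the *spectral constant*
$$
\lambda=\inf\frac{k\int\operatorname{Var}^\theta(T)\,d\nu(\theta)}{\int(E^\theta T)^2\,d\nu(\theta)},\tag{2.3}
$$
where the infimum is over all $k\ge1$ and all kernels for which the denominator is positive. By A, suitable indicators are kernels, so $\lambda<\infty$. If $\nu$ is proper, then $\lambda=0$. By truncation, only bounded kernels need be considered. Equivalently, $\lambda=\inf_k k(r_k^{-1}-1)$, where $r_k$ is the norm on $L^2(\nu)$ of the transition operator of Eaton's chain [5] for $k$ observations.

Informally, Theorem 6.1 states that $c_{n,m}V_{n,m}$ is approximately $-4\lambda$ and that $\inf_\tau\zeta(\tau)=4\lambda$. The assertion that this gain can be achieved requires only condition A.

**3. Relationship to entropy increments and influence functions.** For $a,b\ge0$, let
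$$
\phi(a,b)=a\log(a/b)-a+b,
$$
with $\phi(0,b)=b$ and $\phi(a,0)=\infty$ for $a>0$. This function is nonnegative, homogeneous of degree one, jointly convex and lower semicontinuous. For $\tau\in\Omega$ and $k\ge n_0$, let $M_k$ be the ratio $p^\tau/p^\nu$ evaluated at $(X_1,\ldots,X_k)$.

LEMMA 3.1. *We have $\int E^\theta M_k\,d\nu=1$ and*
$$
\zeta_{n,m}(\tau)=\int E^\theta\phi(M_{n+m},M_n)\,d\nu=\sum_{k=n}^{n+m-1}\zeta_{k,1}(\tau).\tag{3.1}
$$
*If $d\tau=h\,d\nu$, then, for every statistic $S=S(X)\ge0$,*
$$
\zeta_{n,m}(\tau)\le\int E^\theta\phi\{h(\theta),S\}\,d\nu(\theta).\tag{3.2}
$$

PROOF. By A, $0<p^\nu<\infty$ almost surely under $\tau$. Hence $(M_k)$ is a martingale with integral one under the joint measure $dP^\theta\,d\nu(\theta)$. The first equality in (3.1) follows, and the second is the chain rule for relative entropy. Given $X$, the conditional mean of $\phi(M_{n+m},b)$ is minimized at $b=M_n$, so replacing $M_n$ by $S$ cannot decrease (3.1). Since $M_{n+m}$ is the posterior mean of $h$ under $\nu$ given $(X,Y)$, Jensen's inequality gives (3.2). $\square$

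For a kernel $T$ with mean $F(\theta)=E^\theta T$, the influence function is
$$
\dot F(x)=\sum_{i=1}^k\{E^\theta(T|X_i=x)-F(\theta)\}.
$$
Write $\|\dot F\|$ for its norm in $L^2(P^\theta)$, which is a function of $\theta$. Let $\hat F_n$ be the $U$-statistic formed from the symmetrization of $T$. By Hoeffding [11], whenever $E^\theta T^2<\infty$ and $n\ge k$,
$$
\|\dot F\|^2\le n\operatorname{Var}^\theta(\hat F_n)\le k\operatorname{Var}^\theta(T),\tag{3.3}
$$
and $n^{1/2}(\hat F_n-F)-n^{-1/2}\sum_{i\le n}\dot F(X_i)\to0$ in mean square.

Now let $F=(F_1,\ldots,F_J)$ be a vector of such means. Let $\mathcal G$ be the class of functions $g=\Psi(F)$, where $\Psi$ is $C^1$, has bounded gradient and satisfies $\Psi(0)=0$. The representation is regarded as part of $g$. Put
$$
\dot g=\sum_j\partial_j\Psi(F)\dot F_j,\qquad \mathcal E(g)=\int\|\dot g\|^2\,d\nu,\qquad \hat g_n=\Psi(\hat F_n).
$$
Let $\mathcal G_b$ be the subclass in which all the kernels are bounded.

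LEMMA 3.2. (a) *For $g\in\mathcal G$, we have $n\int E^\theta(\hat g_n-g)^2\,d\nu\to\mathcal E(g)$ and $\lambda\int g^2\,d\nu\le\mathcal E(g)$.*

(b) *If $\Psi$ is only Lipschitz, with $\Psi(0)=0$, then $\lambda\int\Psi(F)^2\,d\nu\le\int\gamma^2\,d\nu$, where*
$$
\gamma(\theta)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,sup}_{|z-F(\theta)|<\delta}\Big\|\sum_j\partial_j\Psi(z)\dot F_j\Big\|.
$$

PROOF. (a) For $\nu$-almost every $\theta$, the variables $n|\hat F_n-F|^2$ are uniformly integrable. The delta method therefore gives $nE^\theta(\hat g_n-g)^2\to\|\dot g\|^2$. By (3.3), dominated convergence applies to the integral over $\theta$. In particular, $E^\theta\hat g_n\to g$ in $L^2(\nu)$. Take $T=\hat g_n$ in (2.3) and let $n\to\infty$.

(b) Apply (a) to $\Psi_\delta-\Psi_\delta(0)$, where $\Psi_\delta$ is a mollification of $\Psi$ of radius $\delta$. Its gradient is an average of gradients of $\Psi$ over a ball of that radius. Let $\delta\to0$ and use dominated convergence. $\square$

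**4. Asymptotic behavior of the predictive information.** An upper bound for the predictive information needs some control of the logarithmic loss on rare events. Call a set $K\subset\Theta$ *small* if $\nu(K)<\infty$ and there is a statistic $R=R(X_1,\ldots,X_k)$ such that
$$
0<R\le1,\qquad \int E^\theta R\,d\nu<\infty,\qquad \int_K E^\theta\log(1/R)\,d\nu<\infty.
$$
We use either of two conditions. The first involves no smoothness.

B1. There is a kernel $T_0$ with $0<T_0\le1$ such that $\{\theta:E^\theta T_0>\delta\}$ is small for every $\delta>0$.

B2. The set $\Theta$ is a Borel subset of a connected open set $\Theta'\subset\mathbb R^p$, to which the model extends with the following properties.

- The map $\theta\mapsto f(\cdot|\theta)^{1/2}$ is $C^1$ into $L^2(\mu)$.
- The Fisher information $i(\theta)$ is positive definite and defines a complete metric on $\Theta'$.
- The functions $\theta\mapsto E^\theta t(X_1)$, with $t$ bounded, generate the topology of $\Theta'$.
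- Every compact subset of $\Theta'$ meets $\Theta$ in a small set.

The third property is a version of the soundness condition of [4]. For Euclidean observations it holds if weak convergence of the sampling distributions implies convergence of the parameters.

There is a simple way to check A and the last property. Suppose that the densities are positive, that $\nu$ is finite on compact sets and that the relative entropies between members of the family are bounded on compact sets. Suppose also that, for $n=n_0$,
$$
E^\theta\log_+\{p^\nu(X)/p(X|\theta)\}\quad\text{is bounded on compact subsets of }\Theta'.\tag{4.1}
$$
Then $R=\min\{1,p(X|\theta_0)/p^\nu(X)\}$, for any fixed $\theta_0$, shows that compact sets are small. Bounding $p^\nu$ below by a mixture over a compact set gives $E^\theta\log_+\{p(X,Y|\theta)/p^\nu(X,Y)\}<\infty$. With (4.1), this yields $d_{n_0,m}(\theta,\nu)<\infty$ for all $m$, and A follows by the chain rule.

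Under B2, write $|\nabla u|^2=\sum_{r,s}i^{rs}\partial_ru\,\partial_su$, where $(i^{rs})=i^{-1}$.

LEMMA 4.1. *Suppose that* B2 *holds. For every $\varepsilon>0$, each $u\in C_c^1(\Theta')$ has a representation in $\mathcal G_b$ with $\|\dot u\|\le(1+\varepsilon)|\nabla u|$. Moreover,*
$$
\lambda=\inf_{u\in C_c^1(\Theta')}\frac{\int_\Theta|\nabla u|^2\,d\nu}{\int_\Theta u^2\,d\nu}.\tag{4.2}
$$

PROOF. We first represent $u$ as a $C^1$ function of finitely many means $E^\theta t(X_1)$, where the $t$ are bounded but need not be kernels.

Let $K$ be the support of $u$ and let $\theta_0\in K$. Choose a bounded vector $t$ that is close in $L^2(P^{\theta_0})$ to $i^{-1}$ times the score. At $\theta_0$, the Jacobian of $E^\theta t$ is then close to the identity and the covariance of $t$ is close to $i^{-1}$. By continuity and the inverse function theorem, there are a neighborhood $O$ of $\theta_0$ and a $C^1$ function $g$ of $E^\theta t$ such that
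$$
g=u,\qquad \|\dot g\|\le(1+\varepsilon)|\nabla u|\qquad\text{on }O.
$$
By the assumption on the topology, there is also a $C^1$ function $\beta$ of finitely many bounded means, with outer function taking values in $[0,1]$, that equals one near $\theta_0$ and vanishes off $O$.

Choose finitely many triples $(O_j,g_j,\beta_j)$ so that the sets $\{\beta_j=1\}$ cover $K$, and put $\alpha_j=\beta_j\prod_{l<j}(1-\beta_l)$. A $C^1$ function with values in $[0,1]$ has zero gradient wherever it equals zero or one. Thus $\alpha_j$ and $\dot\alpha_j$ vanish off $O_j$, while $\sum\alpha_j=1$ and $\sum\dot\alpha_j=0$ on $K$. It follows that $u=\sum\alpha_jg_j$, with influence function
$$
\sum\alpha_j\dot g_j+u\sum\dot\alpha_j=\sum\alpha_j\dot g_j.
$$
This has norm at most $(1+\varepsilon)|\nabla u|$.

To pass to kernels, take any $R$ as in the definition of a small set. It is a bounded kernel with a positive continuous mean $F_0$. We have $E^\theta t=F_t/F_0$, where $F_t$ is the mean of the bounded kernel $R(X_1,\ldots,X_k)t(X_{k+1})$, and this ratio has influence function $t-E^\theta t$. Substitute these ratios in the representation of $u$. Then multiply by a $C^1$ function of $F_0$ that vanishes near zero and equals one near $F_0(K)$. Neither $u$ nor $\dot u$ changes. After a cutoff of the outer function outside a large ball, the representation is in $\mathcal G_b$.

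Lemma 3.2(a) now shows that $\lambda$ is at most the right-hand side of (4.2). Conversely, the mean $F$ of a bounded kernel is $C^1$, and the Cramér–Rao inequality gives $|\nabla F|^2\le k\operatorname{Var}^\theta(T)$. By completeness there are $\beta_r\in C_c^1(\Theta')$ with $0\le\beta_r\le1$, $\beta_r\to1$ pointwise and $\sup|\nabla\beta_r|\to0$. Taking $u=\beta_rF$ gives the reverse inequality. $\square$

The functions in (4.2) need not vanish at the boundary of $\Theta$ in $\Theta'$. For Jeffreys' prior on a domain with smooth boundary, $\lambda$ is therefore the bottom of the Neumann spectrum of $-\Delta$.

Put $G_n(\tau)=\sum_{k\ge n}\zeta_{k,1}(\tau)=\sup_m\zeta_{n,m}(\tau)$.

THEOREM 4.1. *Suppose that* B1 *or* B2 *holds. For every $\varepsilon>0$ there is a $\tau\in\Omega$ with*
$$
\limsup_{n\to\infty}2nG_n(\tau)\le4\lambda+\varepsilon.
$$

PROOF. We first find $g\in\mathcal G_b$ such that $\int g^2\,d\nu=1$, $\mathcal E(g)\le\lambda+\varepsilon/4$ and $K=\{g\ne0\}$ is small. Under B2 this follows from Lemma 4.1.

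Under B1, start with a nearly optimal $T$ in (2.3). Replacing $T$ by $|T|$ does not increase the ratio. Averaging over disjoint blocks of observations leaves it unchanged, so we may assume that $T$ involves at least as many observations as $T_0$. For large $C$, the kernel $\min(T,CT_0)$ is still nearly optimal, and its mean $F$ has small level sets $\{F>\delta\}$. Let $\Psi$ be $C^1$, with $0\le\Psi'\le1$, $\Psi=0$ on $(-\infty,\delta]$ and $\Psi'=1$ on $[2\delta,\infty)$. By (3.3), a multiple of $\Psi(F)$ has the required properties when $\delta$ is small.

Let $d\tau=g^2\,d\nu$, and let $R=R(X_1,\ldots,X_k)$ be associated with $K$. Fix $0<\delta<1$. Compute $\hat g$ from $X_{k+1},\ldots,X_n$, so that it is independent of $R$, and use $S=\hat g^2+\delta R/n$ in (3.2). Let $H_n$ be the event $\{|\hat g|<(1-\delta)|g|\}$.

The second derivative of $\phi(s^2,t^2)$ in $s$ is $4+4\log(s/t)$, so
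$$
\phi(s^2,t^2)\le\{2+2\log_+(s/t)\}(s-t)^2.
$$
Also, $\phi(a,b+r)\le\phi(a,b)+r$ for $r\ge0$. Hence, off $H_n$,
$$
\phi(g^2,S)\le\{2-2\log(1-\delta)\}(\hat g-g)^2+\delta R/n.
$$
On $H_n$ we have $\hat g^2\le g^2$ and $S\ge\delta R/n$, so
$$
\phi(g^2,S)\le g^2\{\log_+(ng^2/\delta)+\log(1/R)\}+\delta R/n.
$$

Hoeffding's inequality for bounded $U$-statistics [12] gives $P^\theta(H_n)\le Ce^{-cng^2}$ for large $n$, where $C,c>0$ do not depend on $\theta$ or $n$. The quantity
$$
ng^2\{\log_+(ng^2/\delta)+E^\theta\log(1/R)\}P^\theta(H_n)
$$
therefore tends to zero for almost every $\theta$. It vanishes off $K$, and on $K$ it is bounded by a constant multiple of $1+E^\theta\log(1/R)$. Its integral thus tends to zero. By (3.2) and Lemma 3.2(a),
$$
\limsup_n nG_n(\tau)\le\{2-2\log(1-\delta)\}\mathcal E(g)+\delta\int E^\theta R\,d\nu.
$$
Now let $\delta\to0$. $\square$

**5. Derivation of the finite sample bound.** In this section only condition A is assumed. Define
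$$
b_n=(1+2n^{-1/4})^2+2\lambda/n.
$$

THEOREM 5.1. *For all $n\ge n_0$, $m\ge1$ and $\tau\in\Omega$,*
$$
c_{n,m}\,\zeta_{n,m}(\tau)\ge4\lambda/b_n.
$$

The proof turns $M_{n+1}$ into a test function for Lemma 3.2. The obvious choice $E^\theta M_{n+1}^{1/2}$ loses a factor of two, because one observation may sharply reduce the ratio $M_n$. The choice $(E^\theta M_{n+1})^{1/2}$ fails when one observation may sharply increase it. We use an intermediate functional, of the form of an Orlicz norm, built from
$$
\omega(z)=\frac13+\frac{4z^2}{3(1+z)}=z+\frac{(z-1)^2}{3(1+z)},\qquad
\chi(z)=\frac{4z^2}{(1+z)^2}-1\qquad(z\ge0).
$$

Three elementary lemmas supply the inequality that we need for $\omega$. Within them, for $s,t>0$, we use the variables
$$
x=\frac{s-t}{s+t},\qquad y=\frac{t-1}{t+1},\qquad w=\frac{s-1}{s+1}=\frac{x+y}{1+xy},
$$
all of which lie in $(-1,1)$. Then $\chi(t)=y(2+y)$. By homogeneity, $\phi(s^2,t^2)=2(s-t)^2\rho(x)$, where
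$$
\rho(x)=1+\frac x2+\frac{(1+x)^2}{2x^2}(\operatorname{artanh}x-x),\qquad \rho(0)=1.
$$

LEMMA 5.1. *If $-1<x\le0$, then $\rho(x)^{1/2}\ge1+x/3+x^2/27$. If $0\le x<1$, then $1/\rho(x)\le(1-x/3)^2-x^3/9$.*

PROOF. For $x\le0$, the power series gives $\operatorname{artanh}x-x\ge x^3/\{3(1-x^2)\}$. Hence
$$
\rho(x)\ge1+\frac{2x}3+\frac{x^2}{3(1-x)}.
$$
The first assertion follows on expanding its square, since, on $[-1,0]$,
$$
\frac1{3(1-x)}\ge\frac{3+x}{12}\ge\frac{135+17x}{729}\ge\frac5{27}+\frac{2x}{81}+\frac{x^2}{729}.
$$

For $x\ge0$, the bounds $1/(2j+3)\ge\frac13(3/5)^j$ give $\operatorname{artanh}x-x\ge5x^3/(15-9x^2)$. Hence
$$
\rho(x)\ge\frac{15+10x-4x^2-2x^3}{15-9x^2}.
$$
The second assertion follows from the identity
$$
(15+10x-4x^2-2x^3)(9-6x+x^2-x^3)=9(15-9x^2)+x^3(1-2x+2x^2+2x^3),
$$
whose last term is nonnegative. $\square$

LEMMA 5.2. *Let $s,t>0$. Put $z=x$ if $s\le t$, and $z=w$ if $s>t$. Then*
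$$
2\{\omega(s)-\omega(t)\}^2\le\phi(s^2,t^2)\{1+\tfrac13(2-z)\chi(t)\}.
$$

PROOF. We have $\omega(s)-\omega(t)=\alpha(s-t)$, where
$$
\alpha=\tfrac43-\tfrac13(1-y)(1-w)>0.
$$
Put $C=1+\frac13(2-z)y$, which is positive. It is enough to show that
$$
\alpha^2/\rho(x)\le1+\tfrac13(2-z)\chi(t)=C^2+\tfrac19(2-z)(1+z)y^2.\tag{5.1}
$$

Suppose first that $s\le t$, so that $z=x\le0$. Substituting $1-w=(1-x)(1-y)/(1+xy)$ gives
$$
(1+x/3)C-\alpha=\frac29x(1+x)y+\frac{(1-x)(1+x)^2y^2}{3(1+xy)}.
$$
If $y\le0$, the right-hand side is nonnegative. If $y>0$, then $C\ge1$ and, with $v=(1+x)y$, the right-hand side is at least
$$
\tfrac29xv+\tfrac13v^2\ge-x^2/27\ge-Cx^2/27.
$$
In both cases Lemma 5.1 gives $\alpha\le C\rho(x)^{1/2}$, which proves (5.1).

Suppose next that $s>t$, so that $z=w>y$ and $x>0$. Now $\alpha-C=(w-y)/3=x(1-wy)/3$, and so
$$
\alpha(1-x/3)=C+D,\qquad D=-\tfrac19x(y+w+2wy).
$$
By Lemma 5.1, $\alpha^2/\rho(x)\le(C+D)^2-\alpha^2x^3/9$. Since $C+D>0$, this proves (5.1) when $D\le0$.

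If $D>0$, then $y<0$; write $y=-b$. It remains to prove that
$$
9D(2C+D)\le(2-w)(1+w)b^2+\alpha^2x^3.\tag{5.2}
$$
Since $x=(w+b)/(1+wb)$,
$$
9D=x(b-w+2wb)=\frac{b^2(1+w)^2-w^2(1-b)^2}{1+wb}\le\frac{b^2(1+w)^2}{1+wb}.\tag{5.3}
$$
For $-b<w<1$ we also have $b-w+2wb\le2b$ and $C\le1-b/3$. Hence $2C+D\le2-4b/9$.

If $w\le0$, then (5.3) gives $9D\le b^2(1+w)$, and (5.2) follows. If $w>0$, we use $\alpha\ge\frac23(1+w)$ and $(w+b)^3\ge\frac{27}4wb^2$ to obtain
$$
\alpha^2x^3\ge\frac{3wb^2(1+w)^2}{(1+wb)^3}.
$$
After division by $b^2(1+w)/(1+wb)$, inequality (5.2) is therefore implied by
$$
(2-\tfrac49b)(1+w)\le(2-w)(1+wb)+\frac{3w(1+w)}{(1+wb)^2}.
$$
This can be rearranged as
$$
3w\Big\{1-\frac{1+w}{(1+wb)^2}\Big\}\le b\{\tfrac49(1+w)+w(2-w)\}.\tag{5.4}
$$
The right-hand side of (5.4) is at least $17wb/9$. Since $2b-1\le b^2$ and $(1+wb)^2-b(1+w)^2=(1-b)(1-w^2b)\ge0$,
$$
1-\frac{1+w}{(1+wb)^2}=\frac{w(2b-1+wb^2)}{(1+wb)^2}\le\frac{wb^2(1+w)}{(1+wb)^2}\le\frac{wb}{1+w}\le\frac b2.
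$$
The left-hand side of (5.4) is thus at most $3wb/2$. $\square$

LEMMA 5.3. *For each real $\eta$ there is a $\kappa_\eta\in[0,2]$ such that, for all $s,t\ge0$,*
$$
4\eta\{\omega(s)-\omega(t)\}-\phi(s^2,t^2)\le\eta^2\{2+\kappa_\eta\chi(t)\}.\tag{5.5}
$$

PROOF. Let $j(s)=s/\omega'(s)=3(1+s)^2/\{4(2+s)\}$ and $\ell(s)=j(s)\log s$. We have $0<j'/j<2$, and $2s|\log s|<1$ for $s<1$. Hence $\ell$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Define
$$
\xi=\frac{\ell^{-1}(\eta)-1}{\ell^{-1}(\eta)+1},\qquad \kappa_\eta=\tfrac23(2-\xi).
$$

The cases $\eta=0$ and $t=0$ are immediate. Otherwise, fix $\eta$ and $t$. The derivative in $s$ of the left-hand side of (5.5) is $4\omega'(s)\{\eta-j(s)\log(s/t)\}$, which is positive for small $s$ and negative for large $s$. It therefore suffices to prove (5.5) at points $s>0$ for which $\eta=j(s)\log(s/t)$.

If $\eta>0$, then $s>t$, and $\ell(s)-\eta=j(s)\log t$ has the sign of $t-1$. If $\eta<0$, then $s<t$, and
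$$
\ell(s/t)-\eta=\{j(s/t)-j(s)\}\log(s/t)
$$
has the sign of $t-1$. Since $\chi(t)$ also has that sign, in both cases $(z-\xi)\chi(t)\ge0$, where $z$ is as in Lemma 5.2. That lemma now gives
$$
4\{\omega(s)-\omega(t)\}^2\le\phi(s^2,t^2)\{2+\kappa_\eta\chi(t)\},
$$
and (5.5) follows from the inequality of arithmetic and geometric means. $\square$

PROOF OF THEOREM 5.1. Since $b_n$ decreases, (2.2) and (3.1) reduce the assertion to the case $m=1$. We may assume that $\zeta_{n,1}(\tau)<\infty$. Put $N=n+1$ and
$$
Z=M_N^{1/2},\qquad Z'=M_n^{1/2},\qquad \mathcal D(\theta)=E^\theta\phi(Z^2,Z'^2).
$$
Then $\int E^\theta Z^2\,d\nu=1$ and $\int\mathcal D\,d\nu=\zeta_{n,1}(\tau)$. We ignore the $\nu$-null set on which either integrand is infinite.

Since $\phi(s^2,t^2)\ge(s-t)^2$, we have $E^\theta(Z-Z')^2\le\mathcal D$. The Efron–Stein inequality [6] bounds $\operatorname{Var}^\theta(Z)$ by $\sum_iE^\theta(Z-Z_i)^2$, for any variables $Z_i$ not depending on $X_i$. As $Z$ is symmetric, this gives $\operatorname{Var}^\theta(Z)\le N\mathcal D$. Hence
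$$
\int(E^\theta Z)^2\,d\nu\ge1-N\zeta_{n,1}(\tau).\tag{5.6}
$$

For $u\ge0$, and with $0/0=0$, define the means of kernels
$$
F_u(\theta)=\frac43E^\theta\frac{Z^2}{Z+u},\qquad a(\theta)=N^{1/4}E^\theta|Z-Z'|.
$$
By (3.3), $\|\dot a\|\le N^{3/4}\mathcal D^{1/2}$. Our test function is the minimum over $u$ of
$$
H_\theta(u)=u/3+F_u(\theta)+\tfrac12\{a(\theta)-u\}_+.
$$
For $u>0$, the first two terms sum to $E^\theta\{u\,\omega(Z/u)\}$. Thus $H_\theta\ge E^\theta Z$. Also, $H_\theta$ is continuous and tends to infinity with $u$.

We claim that every minimizer $u$ of $H_\theta$ satisfies
$$
\|\dot F_u\|+\tfrac12\|\dot a\|\le N(\mathcal D/2)^{1/2}(1+1.3N^{-1/4}).\tag{5.7}
$$
If $\mathcal D(\theta)=0$, then $Z=Z'$ is almost surely constant and both sides vanish. Suppose that $\mathcal D(\theta)>0$, so that $a>0$.

The derivative of $u/3+F_u$ is $-\frac13E^\theta\chi(Z/u)\le\frac13$. Hence $H_\theta$ is strictly decreasing on $[0,a]$. A minimizer therefore has $u\ge a$, and its right derivative gives $E^\theta\chi(Z/u)\le0$. Since $0\le\chi'\le32/27$,
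$$
E^\theta\chi(Z'/u)\le\frac{32}{27}\,\frac{E^\theta|Z-Z'|}{u}\le e_N,\qquad e_N=\frac{32}{27}N^{-1/4}.
$$

Put
$$
Q(x)=E^\theta\{\omega(Z/u)-\omega(Z'/u)\mid X_N=x\},\qquad
\mathcal D_x=E^\theta\{\phi(Z^2,Z'^2)\mid X_N=x\}.
$$
Apply (5.5) with $s=Z/u$ and $t=Z'/u$, and take expectations given $X_N=x$. Because $Z'$ does not involve $X_N$,
$$
4\eta Q(x)\le u^{-2}\mathcal D_x+2\eta^2(1+e_N)\qquad\text{for all }\eta.
$$
Optimizing over $\eta$ gives $2u^2Q(x)^2\le(1+e_N)\mathcal D_x$. By symmetry of $Z$, we have $\dot F_u=Nu(Q-E^\theta Q)$, and therefore
$$
\|\dot F_u\|^2\le\tfrac12N^2(1+e_N)\mathcal D.
$$
This and the bound for $\|\dot a\|$ prove (5.7), since $16/27+2^{-1/2}<1.3$.

Now enumerate the nonnegative rationals as $u_1=0,u_2,\ldots$. The function $\min_{j\le J}H_\theta(u_j)$ has the form $\Psi(a,F_{u_1},\ldots,F_{u_J})$, where $\Psi$ is piecewise linear and $\Psi(0)=0$. By Lemma 3.2(b),
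$$
\lambda\int(E^\theta Z)^2\,d\nu\le\int\gamma_J^2\,d\nu,\qquad
\gamma_J=\max_j\|\dot F_{u_j}\|+\tfrac12\|\dot a\|,
$$
where the maximum is over the indices $j\le J$ that attain the minimum at $\theta$.

As $J\to\infty$, these points $u_j$ remain bounded, and all their limit points minimize $H_\theta$. Moreover, $\|\dot F_u\|$ is continuous in $u$, because $Z^2/(Z+u)$ is Lipschitz in $u$ with constant one. Hence $\limsup_J\gamma_J$ is at most the right-hand side of (5.7). By (3.3), $\|\dot F_u\|^2\le\frac{16}9NE^\theta Z^2$ for all $u$, so the reverse Fatou lemma applies. With (5.6), we obtain
$$
\lambda\{1-N\zeta_{n,1}(\tau)\}\le\tfrac12N^2(1+1.3N^{-1/4})^2\zeta_{n,1}(\tau).
$$
Rearranging,
$$
2nN\zeta_{n,1}(\tau)\ge\frac{4\lambda n}{(N^{1/2}+1.3N^{1/4})^2+2\lambda}.
$$
Finally, $N^{1/2}\le n^{1/2}+0.42$ and $1.3N^{1/4}\le1.55n^{1/4}$. The denominator is therefore at most $nb_n$. $\square$

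**6. Minimax and maximin priors.** We first show that the finite sample game has a value, and that a single proper prior is nearly optimal for both players. The idea of minimizing $\zeta_{n,m}$ and perturbing toward a point mass is used by Komaki [16] for finite sample spaces; see also [9].

To avoid compactness we use Ekeland's principle [7] in the following form. Let $J$ be lower semicontinuous and bounded below on a complete metric space, let $J(\tau_0)<\infty$ and let $\varepsilon>0$. Then there is a point $\sigma$ with $J(\sigma)\le J(\tau_0)$ and $J(\sigma')\ge J(\sigma)-\varepsilon\operatorname{dist}(\sigma,\sigma')$ for all $\sigma'$.

LEMMA 6.1. *We have $V_{n,m}=-\inf_{\tau\in\Omega}\zeta_{n,m}(\tau)$. For every $\varepsilon>0$ there is a $\pi\in\Omega$ such that*
$$
\sup_\theta L_{n,m}(\theta,\pi)\le V_{n,m}+\varepsilon,\qquad \zeta_{n,m}(\pi)\le-V_{n,m}+\varepsilon.
$$

PROOF. Let $v=\inf_\tau\zeta_{n,m}(\tau)$. This is finite, since a point mass at $\theta$ has predictive information $d_{n,m}(\theta,\nu)$. By (2.1), $V_{n,m}\ge-v$.

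Extend the predictive information to finite measures by
$$
\zeta_{n,m}(\sigma)=\iint\phi\{p^\sigma(x,y),\,p^\sigma(x)p^\nu(y|x)\}\,d\mu^n(x)\,d\mu^m(y).
$$
This functional is convex and homogeneous. By Fatou's lemma it is lower semicontinuous in total variation.

Choose a proper prior $\tau_1$ equivalent to $\nu$ with $\int d_{n,m}(\theta,\nu)\,d\tau_1<\infty$. By convexity, $\zeta_{n,m}(\tau_1)<\infty$. Mixing a small amount of $\tau_1$ with a nearly optimal prior gives $\tau_0\in\Omega$ such that $\nu\ll\tau_0$ and $\zeta_{n,m}(\tau_0)\le v+\varepsilon$. Apply Ekeland's principle to
$$
J(\sigma)=\zeta_{n,m}(\sigma)-v\sigma(\Theta)\ge0
$$
on the finite measures $\sigma\ge\tau_0$, with the total variation norm. Let $\sigma$ be the resulting measure and put $\pi=\sigma/\sigma(\Theta)$. Since $J(\sigma)\le\varepsilon$ and $\sigma(\Theta)\ge1$, we have $\zeta_{n,m}(\pi)\le v+\varepsilon$.

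Fix $\theta$, and let $\sigma_t=\sigma+t\delta_\theta$ for $t>0$. This measure has finite predictive information. Use Ekeland's inequality, then the equality case of (2.1) for $\sigma_t$, and then (2.1) for $\sigma$. These give
$$
\zeta_{n,m}(\sigma)+t(v-\varepsilon)\le\zeta_{n,m}(\sigma_t)
=-\int L_{n,m}(\cdot,\sigma_t)\,d\sigma_t
\le\zeta_{n,m}(\sigma)-tL_{n,m}(\theta,\sigma_t).
$$
Hence $L_{n,m}(\theta,\sigma_t)\le-v+\varepsilon$.

Since $\nu\ll\sigma$, we have $p^\sigma(X)>0$ a.s. $(\theta)$. Therefore $p^{\sigma_t}(y|X)\to p^\pi(y|X)$ as $t\to0$. Fatou's lemma, applied to $d_{n,m}(\theta,q)=E^\theta\int\phi\{p(y|\theta),q(y|X)\}\,d\mu^m(y)$, yields $L_{n,m}(\theta,\pi)\le-v+\varepsilon$. This holds for every $\theta$ and $\varepsilon$, so $V_{n,m}=-v$. $\square$

We can now state the main result.

THEOREM 6.1. *Assume condition* A.

(a) *For every $n\ge n_0$ and $m\ge1$,*
$$
c_{n,m}V_{n,m}=\inf_{\pi\in\Omega}\sup_{\theta\in\Theta}c_{n,m}L_{n,m}(\theta,\pi)\le-\frac{4\lambda}{(1+2n^{-1/4})^2+2\lambda/n}.\tag{6.1}
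$$

*Suppose further that* B1 *or* B2 *holds.*

(b) *If $\liminf m_n/n>0$, then $c_nV_{n,m_n}\to-4\lambda$.*

(c) *Along a set of integers $n$ of density one, $\sup_{m\ge1}|c_{n,m}V_{n,m}+4\lambda|\to0$.*

(d) *For every sequence $(m_n)$,*
$$
\limsup_{n\to\infty}c_nV_{n,m_n}=-\inf_{\tau\in\Omega}\zeta(\tau)=-4\lambda.
$$

PROOF. Part (a) follows from Lemma 6.1 and Theorem 5.1. For the remaining parts, fix $\varepsilon>0$ and take $\tau$ from Theorem 4.1.

(b) By Theorem 5.1, $G_k(\tau)\ge2\lambda/(kb_k)$. Therefore
$$
-V_{n,m_n}\le G_n(\tau)-G_{n+m_n}(\tau)\le\frac{4\lambda}{c_n}+\frac{\varepsilon+o(1)}{2n}.
$$
Since $c_n/n$ is bounded and $\varepsilon$ is arbitrary, this and (a) give the limit.

(c) For $\delta>0$, let $\mathcal N_\delta$ be the set of $k\ge n_0$ such that $c_{k,m}V_{k,m}<-4\lambda-\delta$ for some $m=m(k)$. Cover $\mathcal N_\delta\cap[n,\infty)$ by disjoint blocks $[k,k+m(k))$, each beginning at the least element not yet covered. Each block contributes at least $(4\lambda+\delta)/c_{k,m(k)}$ to $G_n(\tau)$. Apply Theorem 5.1 to the other terms and use (2.2). This gives
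$$
2nG_n(\tau)\ge\frac{4\lambda}{b_n}+\delta n\sum_{k\in\mathcal N_\delta,\ k\ge n}\frac1{k(k+1)}.
$$
The last term does not depend on $\varepsilon$, so it tends to zero. Hence $\mathcal N_\delta\cap[n,2n)$ has $o(n)$ elements, and $\mathcal N_\delta$ has density zero. If $\delta_n$ decreases to zero sufficiently slowly, then $\{n:n\in\mathcal N_{\delta_n}\}$ also has density zero. With (a), this proves (c).

(d) The value of the upper limit follows from (a) and (c). Theorem 5.1 shows that $\zeta\ge4\lambda$ on $\Omega$. Conversely, partition $[n,\infty)$ into consecutive blocks $[k,k+m_k)$. By (2.2) and (3.1),
$$
2nG_n(\tau)\ge\inf_{k\ge n}c_k\zeta_{k,m_k}(\tau).
$$
Letting $n\to\infty$ gives $\zeta(\tau)\le4\lambda+\varepsilon$. $\square$

The next corollary makes the comparison with [23] explicit. Condition (6.2) below corresponds to the boundedness condition (6.3) of that paper.

COROLLARY 6.1. *Suppose that* B1 *or* B2 *holds, and let $(q_n)$ be predictive densities satisfying*
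$$
\limsup_n\ c_n\sup_\theta L_{n,m_n}(\theta,q_n)<\infty.\tag{6.2}
$$
*Then*
$$
\sup_\theta\ \limsup_n\ c_nL_{n,m_n}(\theta,q_n)\ge-4\lambda,\tag{6.3}
$$
*and equality is attained by a sequence of proper priors. If $\nu$ is Jeffreys' prior, every prior satisfying the hypotheses of Theorem* 6.1 *of* [23] *has constant asymptotic loss $-4\lambda$.*

PROOF. By (6.2), the reverse Fatou lemma and (2.1), the left-hand side of (6.3) is at least $-\zeta(\tau)$ for every $\tau\in\Omega$. Now apply Theorem 6.1(d). Attainment follows from (6.1).

Under the hypotheses of [23], let $c$ be the constant loss. Equation (6.2) of that paper supplies proper priors with $\zeta(\tau_k)\to-c$. Thus $c\le-4\lambda$, while (6.3) gives $c\ge-4\lambda$. $\square$

A fixed prior satisfying (6.2) is therefore optimal among all such sequences if and only if the supremum of its asymptotic loss is $-4\lambda$. It need not have constant loss, and no approximating sequence of priors need be constructed.

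COROLLARY 6.2. *If $\lambda>0$, then for every $n\ge n_0$ and $m\ge1$ there is a proper prior $\pi$ with $\sup_\theta L_{n,m}(\theta,\pi)<0$. Under* B1 *or* B2, *the base prior attains equality in* (6.3) *if and only if $\lambda=0$.*

PROOF. Use (6.1), (6.3) and $L_{n,m}(\theta,\nu)=0$. $\square$

In the examples we use a familiar integration by parts, as in McKean [20]. If $w>0$ and $w'\ge cw$ on $\mathbb R$, where $c>0$, then $c\int u^2w\le-2\int uu'w$ for $u\in C_c^1(\mathbb R)$. By the Cauchy–Schwarz inequality,
$$
\int(u')^2w\ge\frac{c^2}4\int u^2w.\tag{6.4}
$$
The constant is sharp if $w'/w$ is arbitrarily close to $c$ on arbitrarily long intervals. To see this, take $u$ to be $w^{-1/2}$ times a slowly varying cutoff.

EXAMPLE 6.1. Gamma model with unknown shape and mean. Let the shape be $\alpha$ and the mean be $e^t$, and let $\nu$ be Jeffreys' prior. The scale group is not transitive here, so it does not reduce the game to one with constant loss. The Fisher metric is
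$$
dv^2+\alpha\,dt^2,\qquad dv=\{\psi'(\alpha)-\alpha^{-1}\}^{1/2}d\alpha,
$$
where $\psi$ is the digamma function. Since $\frac12\le\alpha^2\{\psi'(\alpha)-\alpha^{-1}\}\le1$, the coordinate $v$ ranges over $\mathbb R$ and the metric is complete.

Integrate out $t$, and use the duplication formula and $\Gamma(\alpha+\frac12)\le\alpha^{1/2}\Gamma(\alpha)$. This gives
$$
p^\nu(x_1,x_2)\le\frac{C}{x_1x_2\log\{(x_1+x_2)^2/(4x_1x_2)\}}.
$$
Thus (4.1) holds with $n_0=2$, and A and B2 follow.

We have $d\nu=w\,dv\,dt$ with $w=\alpha^{1/2}$. Also, $d\log w/dv\ge\frac12$, with limit $\frac12$ as $v\to-\infty$. By (4.2) and (6.4), $\lambda\ge1/16$. Multiplying the nearly extremal functions in (6.4) by a slowly varying cutoff in $t$ shows that $\lambda=1/16$.

The asymptotic minimax value is therefore $-1/4$. In particular, for every $n\ge2$ and $m\ge1$, some proper prior improves on Jeffreys' prior by a positive margin over all shapes and means.

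EXAMPLE 6.2. Normal model with a restricted standardized mean. Let $X_i\sim N(\beta,\sigma^2)$, and put $\beta=2^{1/2}e^t\tanh v$ and $\sigma=e^t/\cosh v$. The Fisher metric is $2(dv^2+\cosh^2v\,dt^2)$. Take $\Theta=\{v>-a\}$ with $a>0$, which is a lower bound on $\beta/\sigma$, and let $\nu$ be Jeffreys' prior on $\Theta$. Since $p^\nu(x_1,x_2)\le C(x_1-x_2)^{-2}$, conditions A and B2 hold, with $\Theta'$ the full model.

For $u\in C_c^1(\mathbb R)$, with integrals over $v>-a$,
$$
\int u^2\cosh v\,dv=-2\int uu'(\sinh v+\sinh a)\,dv\le2(1+\sinh a)\int|uu'|\cosh v\,dv.
$$
Hence $\lambda\ge\{8(1+\sinh a)^2\}^{-1}$. Now take a test function equal to one for $-a\le v\le0$ and zero for $v\ge1$, with a slowly varying cutoff in $t$. This gives $\lambda=O(e^{-a})$.

For large $a$, the asymptotic minimax value thus lies strictly between $-1/2$ and zero. The expansion of [23] assigns the prior $\sigma^{-1}$ the loss $-1/2$ at each point of $\Theta$, whatever the value of $a$. By Corollary 6.1, that pointwise gain is incompatible with (6.2). The Neumann condition in (4.2) is essential here.

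EXAMPLE 6.3. Multivariate normal. Let $X_i\sim N_r(\xi,\Sigma)$, and let $\nu$ be Jeffreys' prior. As in Example 6.4 of [23], write
$$
\Sigma^{-1}=B'\operatorname{diag}(\psi_1^2,\ldots,\psi_r^2)B,
$$
where $B=(\beta_{ij})$ is unit lower triangular. The Fisher metric is homogeneous, and hence complete. For $n\ge r+1$, the marginal density $p^\nu$ is proportional to $|S|^{-n/2}$, where $S$ is the sample covariance matrix. Thus A and B2 hold.

With $v_i=2^{1/2}\log\psi_i$, we have $d\nu\propto w\,dv\,d\beta\,d\xi$, where $\log w=2^{-1/2}\sum_i(2i-r)v_i$. Also,
$$
|\nabla u|^2=\sum_i(\partial_{v_i}u)^2+\sum_{k<i}\frac{\psi_k^2}{\psi_i^2}\Big(\sum_{j\le k}\beta_{kj}\partial_{\beta_{ij}}u\Big)^2+\sum_k\psi_k^{-2}\Big(\sum_{i\ge k}(B^{-1})_{ik}\partial_{\xi_i}u\Big)^2.
$$
Apply (6.4) in the direction of the gradient of $\log w$. To see that the bound is sharp, multiply a nearly extremal function of $v$ by a fixed cutoff in the variables $\beta_{ij}/l^{i-j}$ and $\xi_i/l^i$. The last two sums then contribute $O(l^{-2})$ to (4.2). Hence
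$$
4\lambda=\frac12\sum_{i=1}^r(2i-r)^2=\frac{r(r^2+2)}6.
$$

The prior $|\Sigma|^{-(r+1)/2}$, conjectured in [23] to be minimax, has asymptotic loss $-r/2$. The prior that is flat in $(v,\beta,\xi)$ has asymptotic loss $-4\lambda$, by formula (5.12) of [23]. Contrary to a remark there, it satisfies the boundedness condition: it is relatively invariant under the transitive triangular affine group, so its exact loss is constant. The conjecture therefore fails for $r\ge2$. The optimality of this prior is what the classical invariance arguments of Kiefer [14] and James and Stein [13] would give, and the example serves as a check on the constant.

EXAMPLE 6.4. Exponential model with unknown endpoint and scale. Let $f(x|\theta)=\sigma^{-1}e^{-(x-\beta)/\sigma}$ for $x>\beta$. This model is nonregular. Take the left Haar measure $d\nu=e^{-v}d\beta\,dv$, where $v=\log\sigma$.

For $k$ observations, let $\hat\beta=\min X_i$ and $\hat\sigma=\bar X-\hat\beta$. Then $p^\nu\propto\hat\sigma^{-k}$, so A holds with $n_0=2$. Condition B1 holds with $k=2$ and
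$$
T_0=R=\hat\sigma^2/\{(1+\hat\sigma^3)(1+\hat\beta^2)\},
$$
because the sets $\{E^\theta T_0>\delta\}$ are relatively compact.

The Cramér–Rao inequality in $v$, for fixed $\beta$, together with (6.4), gives $\lambda\ge1/4$. For the converse, write $(\hat\beta,\hat\sigma)=(\beta+\sigma a,\sigma b)$, where $ka$ and $kb$ are independent gamma variables with shapes $1$ and $k-1$. For $u\in C_c^1$, with norms in $L^2(\nu)$,
$$
\|u(\beta+\sigma a,\sigma b)-u\|\le\max(1,b^{1/2})|\log b|\,\|\partial_vu\|+ab^{-1/2}\|\sigma\partial_\beta u\|.
$$
Take $T=u(\hat\beta,\hat\sigma)$ in (2.3) and let $k\to\infty$. This gives $\lambda\le\|\partial_vu\|^2/\|u\|^2$, so $\lambda=1/4$. The asymptotic minimax value is $-1$, which is the asymptotic loss of the right Haar prior; compare [19].

**7. Discussion.** The value of the predictive game is determined by a quadratic problem, namely (2.3), in which only means and variances of statistics appear. The attainable gain does not rest on a uniform asymptotic expansion, since (6.1) holds under condition A alone. In the regular case, the use of test functions that are free at the boundary accounts for the difference between pointwise and uniform gains seen in Example 6.2.

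Three limitations should be noted. First, the nearly minimax priors of Lemma 6.1 depend on $n$ and $m$ and are not explicit. We have not shown that a single prior, or an impartial one, attains the value in every model. Second, when $\liminf m_n/n=0$, Theorem 6.1 does not exclude a larger gain on a set of sample sizes of density zero. This does not affect criteria defined by upper limits, such as that of [23]. Third, we do not know whether the order $n^{-1/4}$ of the correction in (6.1) is best possible.
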